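\documentclass{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=1in]{geometry}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\bd}{\boldsymbol{d}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cR}{\mathcal{R}}

\begin{document}

\title{Which Links Allow an Unlimited Number of Batches?\\
Updatable Estimation in Heterogeneous Binary Regression with Missing Response}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Consider a stream of $K$ batches of size $n$ from a binary generalized linear model with a common coefficient, batch-specific intercepts and missing responses. We determine all analytic inverse links for which the coefficient can be estimated at rate $K^{-1/2}$ with some fixed $n$. They are exactly the quasi-abelian functions, that is, rational functions on a commutative algebraic group restricted to a one-parameter subgroup. For these links, an updatable estimator with a summary of fixed size attains the rate and comes arbitrarily close to the efficiency bound. For every other link the minimax rate is polynomially slower at every $n$. This extends Chamberlain's theorem from batches of size two to all sizes. We also find the limit of the information per observation as $K\to\infty$ and then $n\to\infty$. In this limit the single intercept costs as many nuisance directions as the group has dimensions. Consequently, the oracle information is retained for all designs if and only if the inverse link is a rational function of one exponential. With batch-specific slopes on a continuous covariate, no analytic link permits the rate $K^{-1/2}$.
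\end{abstract}

\noindent{\it\bf Keywords}: Generalized linear model; Heterogeneous streaming data; Incidental parameters; Missing response; Addition theorem.

\section{Introduction}

In online updating, each batch of data is used once to revise a small summary and is then discarded. Early methods match the full-data estimator only when the number $K$ of batches grows slowly enough (Schifano et al., 2016). Removing this restriction has been a central aim of the subject, from Luo \& Song (2020) to the high-dimensional work of Gao et al.\ (2026).

Zhang, Lin \& Wang (2023) pursue this aim for generalized linear models (GLMs) with missing response. For homogeneous streams they state an oracle property with no restriction on $K$. They then give each batch its own nuisance parameter and propose an update based on the efficient score, without a corresponding theorem. This raises the question answered here for binary responses: for which models can \emph{any} procedure keep the parametric rate, or the oracle variance, when batches are heterogeneous and their number is unlimited?

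The obstacle is the incidental parameter problem of Neyman \& Scott (1948). Bias corrections cover general links but let $K$ grow only as a power of the batch size $n$ (Hahn \& Newey, 2004; Bonhomme et al., 2024). For the logit link with batch-specific intercepts, conditional likelihood needs no such restriction (Andersen, 1970). Chamberlain (2010) proved that for $n=2$ the logit is the only link with positive information. Davezies et al.\ (2023) showed that this uniqueness fails for $n\ge3$: exact moment conditions exist when the odds are a finite sum of real exponentials. These two papers are the closest earlier work. To our knowledge, the set of all such links has not been described, and the efficiency they allow in large batches has not been determined.

We settle both problems for analytic links.
\begin{itemize}
\item[(a)] The rate $K^{-1/2}$ is attainable at some fixed batch size if and only if the inverse link is quasi-abelian. It is then attained by an updatable estimator (Theorems 1 and 2).
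\item[(b)] We give a formula for the information per observation that survives an unlimited number of batches. It equals the oracle information for all designs if and only if the inverse link is rational in $e^{\lambda u}$ for some $\lambda>0$ (Theorem 3 and Corollary 4).
\item[(c)] For batch-specific slopes on a continuous covariate, the rate $K^{-1/2}$ is unattainable for every link and every fixed batch size (Theorem 5).
\end{itemize}

Several ideas are borrowed. Eliminating the intercept through linear relations among response probabilities is the functional differencing of Bonhomme (2012). Matching mixtures when no relation exists goes back to Chamberlain (2010). Honor\'e \& Weidner (2020) obtain relations in logit models by counting dimensions. The connection between addition laws and abelian functions is classical (Painlev\'e, 1903), and we use it through a theorem of Weil (1955).

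Section 2 presents the estimator and the main results. Section 3 treats slopes, Section 4 gives examples, and Section 5 concludes. The proofs are in the Appendix.

\section{Updatable estimation with batch-specific intercepts}

\subsection{Methodology}

Batch $j$ has an $n\times p$ covariate matrix $X_j$ with rows $x_{jt}^\top$, response indicators $\delta_j\in\{0,1\}^n$ and an unobserved intercept $\gamma_j$. Given these, the responses are independent and binary, with
\begin{equation}\label{model}
P(Y_{jt}=1\mid X_j,\delta_j,\gamma_j)=F(x_{jt}^\top\beta^0+\gamma_j).
\end{equation}
The inverse link $F$ is known and real-analytic, and $\beta^0$ lies in a known set $B$. We observe $\bd_j=(X_j,\delta_j,(\delta_{jt}Y_{jt})_t)$.

The pairs $(x_{jt},\delta_{jt})$ are i.i.d., with unknown propensity $\pi(x)=P(\delta=1\mid x)$. The intercept has an unknown conditional law $\Lambda(\cdot\mid X_j,\delta_j)$, which is the usual way to express that it is a free parameter of its batch. Batches are independent. Missingness at random is the case in which $\Lambda$ does not depend on $\delta_j$.

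\medskip\noindent\emph{Relations.}
For $a\in\R^n$ let $q(a)$ be the vector with entries
\[
q_y(a)=\prod_{t=1}^nF(a_t)^{y_t}\{1-F(a_t)\}^{1-y_t},\qquad y\in\{0,1\}^n,
\]
and let $e_y$ denote the coordinate vectors. Adding a scalar to $a$ means adding it to each entry. Define
\[
V(a)=\operatorname{span}\{q(a+\gamma):\gamma\in\R\},\qquad R(a)=V(a)^\perp .
\]
Elements of $R(a)$ are called \emph{relations}. Both spaces are unchanged when a scalar is added to $a$. We identify a vector $m=(m_y)$ with the multilinear polynomial whose value at $y$ is $m_y$. Then $m^\top q(a)=m(F(a_1),\dots,F(a_n))$. With $F_s=F(s+\cdot)$, a relation is therefore a multilinear identity $m(F_{a_1},\dots,F_{a_n})\equiv0$. Put
\[
n_0=n_0(F)=\inf\{n:R(a)\ne\{0\}\text{ for all }a\in\R^n\}\in\{2,3,\dots,\infty\}.
\]

Fix a compact interval $\Gamma$ of positive length, with uniform law $U$, and let
\[
M_n(a)=\int q(a+\gamma)q(a+\gamma)^\top\,dU(\gamma).
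\]
This matrix is analytic in $a$, and its kernel is $R(a)$ by the identity theorem. Let $\rho$ be its maximal rank, and call $a$ \emph{generic} if the rank at $a$ is $\rho$. Generic points form an open set of full measure. With $\lambda_1(a),\dots,\lambda_\rho(a)$ the $\rho$ largest eigenvalues, define
\begin{equation}\label{Pi}
\Pi_n(a)=\prod_{i=1}^{\rho}\{\lambda_i(a)I-M_n(a)\}.
\end{equation}
The remaining eigenvalues vanish, so the elementary symmetric functions of the $\lambda_i$ are, up to sign, coefficients of the characteristic polynomial. Hence $\Pi_n$ is analytic. It is a positive multiple of the orthogonal projection onto $R(a)$ at generic $a$, and it is zero elsewhere.

\medskip\noindent\emph{Moment functions.}
Let $O=\{t:\delta_t=1\}$. For each nonempty $A\subset\{1,\dots,n\}$, each $y\in\{0,1\}^A$ and each monomial $\omega$ in the entries of $X$, consider
\begin{equation}\label{dict}
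1\{O=A\}\,\omega(X)\,e_y^\top\Pi_{|A|}(X_A\beta)\,e_{Y_A}.
\end{equation}
At $\beta=\beta^0$ this has mean zero given $(X,\delta,\gamma)$. Enumerate these functions in any order, and let $g(\beta;\bd)=g^{(N)}(\beta;\bd)$ be the vector of the first $N$. Given $N$ and constants $\theta,\varepsilon>0$, the estimator is updated in two steps.

\medskip
{\it Step 1 (pilot).} Epoch $e\ge1$ consists of batches $2^e,\dots,2^{e+1}-1$. Divide it into $\lceil e/3\rceil$ rounds of equal length, ignoring any remainder. Round $i=0,1,\dots$ starts from a centre in $B$, arbitrary for $i=0$, and the radius $r_i=2^{-i}\operatorname{diam}B$. Take a $\theta r_i$-net, of size depending only on $\theta$ and $p$, of the part of $B$ within $r_i$ of the centre. Average $g$ over the round at each net point. The point whose average has the smallest norm is the next centre. The last centre is the pilot $\tilde\beta_j$ for all batches $j$ of the next epoch. The first three pilots are arbitrary points of $B$.

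{\it Step 2 (update).} Accumulate
\[
J_k=\sum_{j\le k}\nabla g(\tilde\beta_j;\bd_j),\qquad
b_k=\sum_{j\le k}\{g(\tilde\beta_j;\bd_j)-\nabla g(\tilde\beta_j;\bd_j)\tilde\beta_j\},\qquad
\Omega_k=\sum_{j\le k}(gg^\top)(\tilde\beta_j;\bd_j),
\]
and set
\begin{equation}\label{est}
\hat\beta_k\in\arg\min_{\beta\in B}\,(b_k+J_k\beta)^\top(\Omega_k/k+\varepsilon I)^{-1}(b_k+J_k\beta).
\end{equation}
The number of stored quantities does not depend on $k$, and no propensity model is fitted.

\subsection{Theoretical properties}

Fix $c\in(0,1)$ and an open ball $\cX\subset\R^p$. We use the following conditions.

\medskip\noindent
C1. $F$ is a real-analytic distribution function on $\R$, $F'>0$, and $F',F''$ are bounded.\\
C2. $B$ is compact and convex, has nonempty interior, and does not contain $0$.\\
C3. $x$ has a density, at least $c$, with respect to the uniform law on $\cX$, and $\pi\ge c$.\\
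C4. $\Lambda(\Gamma\mid X,\delta)\ge c$.

\medskip
Condition C1 covers the usual links for binary data. Condition C2 holds, for example, if $B$ is a box in which one coefficient has a known sign and is bounded away from zero. Condition C4 prevents all intercepts from escaping to infinity. It requires neither bounded intercepts nor smooth dependence on $X$. Let $\cP_n$ be the set of laws of a batch under \eqref{model} and C2--C4.

\medskip\noindent\textbf{Definition.} $F$ is \emph{quasi-abelian} if there are a connected commutative complex algebraic group $G$, an element $\xi$ of its Lie algebra and a rational function $f$ on $G$ such that, for all real $u$ outside a discrete set, $f$ is regular at $\exp(u\xi)$ and
\[
F(u)=f(\exp(u\xi)).
\]

The group $\C^*$ gives rational functions of $e^{\lambda u}$. The groups $\C\times(\C^*)^k$ give all ratios of exponential polynomials. Elliptic curves and abelian varieties give further examples.

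Let $L$ be the field generated over $\C$ by all translates $F_s$, $s\in\R$, inside the field of meromorphic functions on $\R$. Let $\nu$ be its transcendence degree. Let $\cH$ be the space of real-valued functions $DF$, where $D$ ranges over the $\C$-derivations of $L$ that commute with translations.

\medskip\noindent\textbf{Theorem 1.} {\it Under C1 the following are equivalent.
\begin{itemize}
\item[(i)] $n_0(F)<\infty$.
\item[(ii)] There are a finite vector $\varphi$ of meromorphic functions on $\R$ and polynomials $P,Q$, with $Q(\varphi(u),\varphi(s))\not\equiv0$, such that $F(u+s)=P(\varphi(u),\varphi(s))/Q(\varphi(u),\varphi(s))$.
\item[(iii)] $F$ is quasi-abelian.
\end{itemize}
In that case $G$ can be chosen with function field $L$. Then $\cH$ consists of the real-valued derivatives of $f$ along invariant vector fields, evaluated at $\exp(u\xi)$. In particular, $F'\in\cH$ and $\dim\cH=\dim G=\nu$.}

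\medskip
The proof is in Appendix A.1. A relation could in principle be uninformative about $\beta$, or its mean could cancel after mixing over $\gamma$. The next theorem shows that enough informative relations always exist.

\medskip\noindent\textbf{Theorem 2.} {\it Assume C1--C4.
\begin{itemize}
\item[(i)] If $n<n_0$, there is $\kappa>0$ such that, for all large $K$,
\[
\inf_{\check\beta}\sup_{P\in\cP_n}P\big(|\check\beta-\beta^0|\ge K^{-1/2+\kappa}\big)\ge\tfrac14 .
\]
The infimum is over all estimators based on $\bd_1,\dots,\bd_K$.
\item[(ii)] If $n\ge4n_0$, then for every sufficiently large $N$, every sufficiently small $\theta$ (depending on $N$) and every $\varepsilon>0$, $\sqrt K(\hat\beta_K-\beta^0)$ is bounded in probability uniformly over $\cP_n$. If $\beta^0$ is interior to $B$, it converges in law to a centred normal distribution, whose covariance we denote by $\Sigma_{N,\varepsilon}$.
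\end{itemize}
Hence the rate $K^{-1/2}$ is attainable over $\cP_n$ for some $n$ if and only if $F$ is quasi-abelian.}

\medskip
The proof is in Appendix A.2.

\medskip\noindent\textbf{Remark 1.} The sufficient size $4n_0$ depends only on the link. Part (i) concerns rates because special covariate values can still give identification at a slower rate, as in Honor\'e \& Kyriazidou (2000). If $n<n_0$ and $X$ is confined to a small neighbourhood of a design with $X\beta^0$ generic, the same proof shows that $\beta^0$ need not be identified.

\medskip
We turn to efficiency. Fix an interior point $\beta^0$, a law of $(x,\delta)$, and a law $\Lambda$ with a density on $\Gamma$. Let $\cI_n$ be the semiparametric efficient information of one batch in the model $\cP_n$, at the point where $\Lambda(\cdot\mid X,\delta)=\Lambda$. By the convolution theorem (van der Vaart, 1998, Chapter 25), $\cI_n^{-1}$ bounds the asymptotic covariance of regular estimators as $K\to\infty$.

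For a finite-dimensional space $\mathcal S$ of real meromorphic functions, define a matrix $I_{\mathcal S}$ by
\begin{equation}\label{info}
v^\top I_{\mathcal S}v=\int\min_{h\in\mathcal S}
E\left[\pi(x)\frac{\{x^\top v\,F'(u)-h(u)\}^2}{F(u)\{1-F(u)\}}\right]d\Lambda(\gamma),
\qquad u=x^\top\beta^0+\gamma .
\end{equation}
The expectation is over $x$, and is infinite if $h(u)$ is not square integrable. The \emph{oracle information} is $I_{\rm or}=I_{\operatorname{span}\{F'\}}$. It is the information per observation left after projecting out the score for the intercept, which is the projection used by Zhang et al.\ (2023). It is the usual benchmark when batches are few and large.

\medskip\noindent\textbf{Theorem 3.} {\it Assume C1--C4. If $F$ is not quasi-abelian, then $\cI_n=0$ for every $n$. If $F$ is quasi-abelian, then $I_{\cH}$ is positive definite,
\[
\lim_{n\to\infty}\frac{\cI_n}{n}=I_{\cH},\qquad\text{and}\qquad
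\lim_{N\to\infty}\lim_{\varepsilon\to0}\Sigma_{N,\varepsilon}=\cI_n^{-1}\quad\text{for every }n\ge4n_0 .
\]}

\noindent\textbf{Corollary 4.} {\it Under C1, the equality $\lim_n\cI_n/n=I_{\rm or}$ holds for all choices of $\cX$, $\Gamma$ and the true law if and only if $F(u)$ is a rational function of $e^{\lambda u}$ for some $\lambda>0$. For every other quasi-abelian link, the ratio $\beta^{0\top}I_{\cH}\beta^0/\beta^{0\top}I_{\rm or}\beta^0$ can be arbitrarily small.}

\medskip
The proofs are in Appendices A.3 and A.4.

\medskip\noindent\textbf{Remark 2.} The loss in Theorem 3 has a simple source. As $K\to\infty$, only exactly unbiased estimating functions remain useful. Their means are polynomials in the success probabilities. A polynomial identity along the curve $\exp(\gamma\xi)$ holds on its Zariski closure $G$. Eliminating one intercept exactly therefore eliminates $\nu$ directions.

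\section{Extension to the case of batch-specific slopes}

Example 2 of Zhang et al.\ (2023) lets a regression coefficient vary between batches. Replace \eqref{model} by
\begin{equation}\label{slope}
P(Y_{jt}=1\mid X_j,z_j,\delta_j,\gamma_j)=F(x_{jt}^\top\beta^0+z_{jt}\gamma_j).
\end{equation}
Here C3 is imposed on $(x,z)$ and a ball in $\R^{p+1}$, and $\Lambda$ may also depend on $z_j$.

\medskip\noindent\textbf{Theorem 5.} {\it In model \eqref{slope}, the lower bound of Theorem 2(i) holds for every $F$ satisfying C1 and every $n$.}

\medskip
The proof is in Appendix A.5. Additional batch-specific coefficients can be set to zero in the construction, so the bound also holds when they are allowed. For the logit link, Dano et al.\ (2025) study the special values of $z$ at which such effects can be eliminated. Theorem 5 shows that no choice of analytic link makes elimination possible at typical values.

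\section{Examples}

\emph{Links with the oracle property.} Suppose $F$ is rational of degree $k$ in $e^{\lambda u}$. After clearing a common denominator, the $2^n$ entries of $q(a+\gamma)$ are polynomials of degree at most $kn$ in $e^{\lambda\gamma}$. Thus $n_0\le n$ whenever $2^n>kn+1$. This class contains the logistic distribution function, its positive integer powers and its finite location mixtures.

\emph{Links with the parametric rate but without the oracle property.} Let
\[
F(u)=\tfrac12(1+e^{-u})^{-1}+\tfrac12(1+e^{-\sqrt2u})^{-1}.
\]
The same count gives dimension at most $(n+1)^2$, so $n_0\le6$. Here $\nu=2$, and $\cH$ is spanned by the two component densities. Another example has odds $F/(1-F)=e^u\{2+\operatorname{sn}(u/2)\}$, where $\operatorname{sn}$ is a Jacobi elliptic function with modulus in $(0,1)$. It satisfies C1 and is quasi-abelian. As a meromorphic function it has order two, so it is not a ratio of exponential polynomials. Groups with an abelian-variety part are therefore needed in Theorem 1.

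\emph{Links without the parametric rate.} A quasi-abelian function extends meromorphically to $\C$. This excludes every Student link, including the cauchit, since the density has either branch points or nonzero residues. For the probit link,
\[
\log\prod_{t\in A}F(a_t+\gamma)=-\frac{|A|\gamma^2}{2}-\gamma\sum_{t\in A}a_t+O(\log|\gamma|),\qquad\gamma\to-\infty .
\]
These products are linearly independent when the subset sums of $a$ are distinct, so $n_0=\infty$. For the complementary log-log link, the products $\prod_{t\in A}\{1-F(a_t+\gamma)\}=\exp(-e^\gamma\sum_{t\in A}e^{a_t})$ give the same conclusion.

\section{Conclusions and future works}

With batch-specific intercepts, analytic links fall into three classes. Rational functions of one exponential retain the oracle information under an unlimited number of batches. The other quasi-abelian links retain the parametric rate, with the information $I_{\cH}$. For all remaining links that rate requires the batch size to grow, even if all raw data are stored.

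Three limitations remain. The smallest usable batch size is located only between $n_0$ and $4n_0$. The estimator uses matrices of order $2^n$ and is designed to prove attainability; we have not studied its finite-sample performance. Finally, nonanalytic links need a separate classification. For the Laplace link, for instance, the entries of $q(a+\gamma)$ are piecewise Laurent polynomials in $e^\gamma$ and span only $O(n^2)$ dimensions, so relations exist.

\section*{Appendix A}

We repeatedly use the fact that a nonzero analytic function on $\R^k$ is nonzero almost everywhere.

\subsection*{A.1. Proof of Theorem 1}

We use the following theorem of Weil (1955). \emph{Let $Z$ be an irreducible complex variety and $\Psi:Z\times Z\dashrightarrow Z$ an associative rational map such that $(z,z')\mapsto(\Psi(z,z'),z')$ and $(z,z')\mapsto(z,\Psi(z,z'))$ are birational. Then there are a connected algebraic group $G$ and a birational map $\iota:Z\dashrightarrow G$ with $\iota(\Psi(z,z'))=\iota(z)\iota(z')$.}

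\medskip\noindent(iii)$\Rightarrow$(ii). Let $\varphi(u)$ be the coordinates of $\exp(u\xi)$ in an affine neighbourhood of the identity. They are meromorphic in $u$. The rational function $(z,z')\mapsto f(zz')$ is regular at $(\exp(u\xi),\exp(s\xi))$ for almost all $(u,s)$. Write it as $P/Q$ with $Q$ nonzero at one such point.

\medskip\noindent(ii)$\Rightarrow$(i). Let $\varphi$ have $r$ components and let $P,Q$ have degree at most $k$. For almost every $a\in\R^n$, the function $\prod_tQ(\varphi(\cdot),\varphi(a_t))$ is nonzero. Multiplying by it turns each $q_y(a+\cdot)$ into a polynomial of degree at most $kn$ in $\varphi$. These polynomials span at most $(kn+1)^r$ dimensions, which is less than $2^n$ for large $n$. Thus $\det M_n$ vanishes almost everywhere, and hence everywhere.

\medskip\noindent(i)$\Rightarrow$(iii). \emph{Finite generation.} Put $r=n_0-1$. Choose $a\in\R^r$ with $R(a)=\{0\}$, so that the products $w_A=\prod_{t\in A}F_{a_t}$ are linearly independent. Let $\varphi=(F_{a_1},\dots,F_{a_r})$. For each $s$, the list of the $2^{r+1}$ functions $w_A$ and $F_sw_A$ is dependent. So $F_sQ_s=P_s$ for some $P_s,Q_s\in\operatorname{span}\{w_A\}$, and $Q_s\ne0$ by independence of the $w_A$. Hence $L=\C(\varphi)$. Each translation is an automorphism of $L$.

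\emph{The addition law.} Let $l<2^{r+1}$ be the largest rank of this list over $s$, attained at $s_0$. Choose members $E_1(\cdot;s),\dots,E_l(\cdot;s)$ that are independent at $s_0$ and include all the $w_A$. Let $E_0=F_sw_{A_0}$ be another member. Choose $u_1,\dots,u_l$ with $\det(E_i(u_k;s_0))_{1\le i,k\le l}\ne0$. With $u_0=u$, we have
\[
\det(E_i(u_k;s))_{0\le i,k\le l}=0\qquad\text{for all }u,s.
\]
Expanding along the entries that involve $u$ gives
\[
F(u+s)\sum_Ac_A(s)w_A(u)=\sum_Ac'_A(s)w_A(u).
\]
The coefficients are polynomials in the functions $F(u_k+s)$, so they belong to $L$. Also $c_{A_0}(s_0)\ne0$, so the sum on the left is not identically zero. Thus $F(u+s)$ is a rational function of $(\varphi(u),\varphi(s))$. Replacing $u$ by $u+a_t$ and using the translation invariance of $L$, we obtain a rational map $\Psi$ with
\begin{equation}\label{add}
\varphi(u+s)=\Psi(\varphi(u),\varphi(s)).
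\end{equation}

\emph{The group.} Let $Z$ be the Zariski closure of $\varphi(\R)$ in $\C^r$. Analytic functions on $\R$ form an integral domain, so $Z$ is irreducible with function field $L$. The image under $\varphi\times\dots\times\varphi$ of any nonempty open subset of $\R^k$ is Zariski dense in $Z^k$. By \eqref{add}, $\Psi$ is therefore a dominant, commutative and associative rational map $Z\times Z\dashrightarrow Z$.

For almost every $s$, $\Psi(\cdot,\varphi(s))$ is the birational map induced by translation by $s$. These points $\varphi(s)$ are Zariski dense. Hence $(z,z')\mapsto(\Psi(z,z'),z')$ is dominant, and so it restricts to a finite unramified covering between dense open sets. The target of this covering meets one of the slices $Z\times\{\varphi(s)\}$, over which the degree is one. The map is therefore birational, and commutativity gives the other birationality condition.

Weil's theorem now provides a commutative group $G$ with function field $L$. The map $\chi=\iota\circ\varphi$ is analytic outside a closed discrete set $E\subset\R$. It satisfies $\chi(u+s)=\chi(u)\chi(s)$ whenever $u,s,u+s\notin E$. Differentiating in $u$ shows that its logarithmic derivative is a constant $\xi$. So $\chi(u)\exp(-u\xi)$ is multiplicative and locally constant outside $E$. On a small interval $(0,\eta)$ its value equals its own square, and is thus the identity. Translating by elements of $(0,\eta)$ shows that it is the identity everywhere outside $E$. Taking for $f$ the element $F$ of $L=\C(G)$ proves (iii).

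\emph{The space $\cH$.} A basis $D_1,\dots,D_\nu$ of invariant vector fields on $G$ is an $L$-basis of the derivations of $L$. Each $D_i$ commutes with translations. Therefore $\sum_ic_iD_i$, with $c_i\in L$, commutes with translations exactly when all $c_i$ are constant. Such a derivation is determined by its value on $F$, because the translates of $F$ generate $L$. The space of these derivations is stable under complex conjugation, so $\dim_\R\cH=\nu$. The vector field $\xi$ gives $F'$. \hfill$\square$

\subsection*{A.2. Proof of Theorem 2}

\noindent\emph{Part (i).} Let $x$ be uniform on $\cX$ and $\pi\equiv1$. Fix an interior point $\beta^0$ and a unit vector $v$. For small $t\ge0$ put $a^t=X(\beta^0+tv)$ and $\bar q(a)=\int q(a+\gamma)\,dU(\gamma)$. Then $|\bar q(a^t)-\bar q(a^0)|\le Ct$. Let $P_0$ have coefficient $\beta^0$ and $\Lambda=U$.

For $t>0$ let $P_t$ have coefficient $\beta^0+tv$. On the set where $\det M_n(a^t)\ge Ct$, give $\gamma$ the conditional density
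\[
1+q(a^t+\gamma)^\top M_n(a^t)^{-1}\{\bar q(a^0)-\bar q(a^t)\}
\]
with respect to $U$. It is nonnegative because $|q|\le1$ and $\|M_n^{-1}\|\le1/\det M_n$. Integrating $q(a^t+\gamma)$ against it gives exactly $\bar q(a^0)$. Summing the entries shows that it has total mass one. On this set, therefore, $P_t$ and $P_0$ have the same conditional law of the responses.

On the complement use $\Lambda=U$. The conditional Kullback--Leibler divergence there is $O(t^2)$, since the entries of $\bar q$ are bounded below. The complement is contained in $\{\det M_n(X\beta^0)\le C't\}$. As $n<n_0$ and $\beta^0\ne0$, this determinant is a nonzero analytic function of $X$. For such a function, the subset of a bounded set on which its modulus is at most $t$ has measure $O(t^\alpha)$ for some $\alpha>0$. This is a standard consequence of the Weierstrass preparation theorem.

It follows that ${\rm KL}(P_t^K\|P_0^K)=O(Kt^{2+\alpha})$. Choose $\kappa>0$ with $(1/2-\kappa)(2+\alpha)>1$ and take $t=2K^{-1/2+\kappa}$. The divergence tends to zero, and Le Cam's two-point bound proves (i).

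\medskip
For part (ii) we need two lemmas. Given $\beta,\beta^0\in B$ and a unit vector $v$, define, for a matrix $X$ with any number of rows,
\[
\zeta(X,\gamma)=\begin{cases}
q(X\beta^0+\gamma),&\beta\ne\beta^0,\\
\sum_t(x_t^\top v)\,\partial_tq(X\beta+\gamma),&\beta=\beta^0 .
\end{cases}
\]

\noindent\textbf{Lemma A.1.} {\it If $n_0<\infty$, then for every $\gamma$ we have $\Pi_{n_0}(X\beta)\zeta(X,\gamma)\ne0$ for almost every $X\in\R^{n_0\times p}$.}

\medskip\noindent\emph{Proof.} Write $\Pi=\Pi_{n_0}$, which is not identically zero. We first show that the following statement is false:
\begin{equation}\label{scale}
\text{for almost every $a$,}\quad m^\top q(sa)=0\quad\text{for all }m\in R(a),\ s\in\R .
\end{equation}
Fix $y$ and take $a$ in the orthant where $a_t>0$ for $y_t=1$ and $a_t<0$ for $y_t=0$. Then $q(sa)\to e_y$ as $s\to\infty$. So \eqref{scale} gives $\Pi(a)e_y=0$ almost everywhere on this orthant, and hence for all $a$ by analyticity. Since $y$ is arbitrary, $\Pi\equiv0$, a contradiction.

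Suppose now that $\Pi(X\beta)\zeta(X,\gamma)=0$ for some $\gamma$ and all $X$. There are three cases.

(a) \emph{$\beta$ and $\beta^0$ are not parallel.} Then $X\beta$ and $X\beta^0$ can be chosen independently. The vectors $q(a)$ span the whole space, so $\Pi\equiv0$, which is false.

(b) \emph{$\beta^0=\lambda\beta$ with $\lambda\ne1$.} By C2, $\lambda>0$. We have $q(\lambda a+\gamma)\in V(a)$ for every generic $a$. Adding scalars to $a$ gives $V(\lambda a)\subset V(a)$. For almost every $a$, all the points $\lambda^ka$, $k\in\mathbb Z$, are generic. Their spaces $V(\lambda^ka)$ have equal dimension and so coincide. For $m\in R(a)$, the analytic function $s\mapsto m^\top q(sa)$ then vanishes at all $\lambda^k$. These points accumulate at zero, which gives \eqref{scale}.

(c) \emph{$\beta=\beta^0$.} For any $a$ we can choose $X$ with $X\beta=a$ and with $Xv$ equal to $a$ times a nonzero scalar. Hence
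\begin{equation}\label{euler}
\sum_ta_t\,\partial_tq(a+\gamma)\in V(a)\qquad\text{for generic }a .
\end{equation}
Since $\sum_t\partial_tq(a+\gamma')\in V(a)$ for all $\gamma'$, adding scalars to $a$ extends \eqref{euler} to every $\gamma$. Fix a generic $a$ and choose $\gamma_1,\dots,\gamma_\rho$ so that the $q(a+\gamma_i)$ form a basis of $V(a)$. For $s$ near $1$, the columns of $T(s)=(q(sa+\gamma_i))_i$ form a basis of $V(sa)$. By \eqref{euler}, $T'(s)=T(s)C(s)$ for a continuous matrix $C(s)$. If $m\in R(a)$, then $m^\top T(s)$ solves a linear differential equation and vanishes at $s=1$. Thus $m\in R(sa)$ for $s$ near $1$, and analyticity gives \eqref{scale}. \hfill$\square$

\medskip\noindent\textbf{Lemma A.2.} {\it If $n\ge4n_0$, there are $N_0$ and $c_1>0$ such that $|E_Pg^{(N)}(\beta;\bd)|\ge c_1|\beta-\beta^0|$ for all $N\ge N_0$, $P\in\cP_n$ and $\beta\in B$.}

\medskip\noindent\emph{Proof.} The left side increases with $N$. If the lemma fails, there are therefore $P_N\in\cP_n$, with coefficients $\beta_N^0$, and $\beta_N\ne\beta^0_N$ such that
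\begin{equation}\label{contra}
|E_{P_N}g^{(N)}(\beta_N;\bd)|\le|\beta_N-\beta_N^0|/N .
\end{equation}
Along a subsequence, $\beta_N\to\beta$, $\beta^0_N\to\beta^0$ and $(\beta_N^0-\beta_N)/|\beta_N^0-\beta_N|\to v$. Define $\zeta$ from these limits. By C1 and the identity $\Pi_n(a)q(a+\gamma)=0$,
\begin{equation}\label{unif}
\frac{\Pi_n(X\beta_N)\,q(X\beta^0_N+\gamma)}{|\beta_N-\beta_N^0|}\longrightarrow
c_2\,\Pi_n(X\beta)\zeta(X,\gamma)
\end{equation}
uniformly on $\cX^n\times\R$, for some $c_2>0$. We construct a relation for which this limit cannot cancel under mixing.

By Lemma A.1, choose $X^1\in\cX^{n_0}$ such that $Z_1(\gamma)=\Pi_{n_0}(X^1\beta)\zeta(X^1,\gamma)$ is not identically zero. It has finitely many zeros in $\Gamma$. By the same lemma, choose $X^2\in\cX^{n_0}$ such that the corresponding function $Z_2$ is nonzero at each of them. Then $|Z_1|^2+|Z_2|^2\ge\tau>0$ on $\Gamma$.

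Form a design $X$ from four blocks $X^1,\dots,X^4$ and $n-4n_0$ arbitrary rows in $\cX$. For $i=1,2$:
\begin{itemize}
\item if $\beta\ne\beta^0$, take $X^{i+2}=X^i$ and $\eta=1$;
\item if $\beta=\beta^0$, take $X^{i+2}=X^i+\eta X^iv\beta^\top/|\beta|^2$ with $\eta>0$ small, so that $X^{i+2}\beta=X^i\beta+\eta X^iv$.
\end{itemize}
With $\Pi^i=\Pi_{n_0}(X^i\beta)$ and $y^i$ the part of $y$ in block $i$, put
\[
m_y=\eta^{-1}\sum_{i=1}^2(\Pi^ie_{y^i})^\top(\Pi^ie_{y^{i+2}}).
\]
For every $\beta'$,
\[
m^\top q(X\beta'+\gamma)=\eta^{-1}\sum_{i=1}^2\{\Pi^iq(X^i\beta'+\gamma)\}^\top\{\Pi^iq(X^{i+2}\beta'+\gamma)\}.
\]
The first factors vanish at $\beta'=\beta$, so $m\in R(X\beta)$. In the first case, setting $\beta'=\beta^0$ gives $m^\top\zeta=|Z_1|^2+|Z_2|^2$. In the second case, differentiating at $\beta'=\beta$ in the direction $v$ gives the same expression plus $O(\eta)$, uniformly in $\gamma\in\R$. So we can arrange that $m^\top\zeta(X,\gamma)\ge\tau1_\Gamma(\gamma)-c\tau/4$ for all $\gamma$.

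For fixed $\eta$, the formula for $m$ is continuous in $X$ and always gives an element of $R(X\beta)$. Also, $\zeta$ is continuous in $X$ uniformly in $\gamma$. We may therefore move $X$ slightly to a point $X^*$ with $X^*\beta$ generic, and write the resulting $m$ as $\Pi_n(X^*\beta)b$. For all $X$ in a neighbourhood of $X^*$,
\[
b^\top\Pi_n(X\beta)\zeta(X,\gamma)\ge\tau1_\Gamma(\gamma)-c\tau/2 .
\]
By C4, the integral of the left side against any admissible $\Lambda$ is at least $c\tau/2$.

Let $\omega\ge0$ be a nonzero continuous function supported in this neighbourhood. By C3,
\[
E_P\big[1\{|O|=n\}\,\omega(X)\,b^\top\Pi_n(X\beta)\zeta(X,\gamma)\big]
\]
is bounded below by a positive constant, uniformly over the model. This remains true when $\omega$ is replaced by a sufficiently close polynomial. By \eqref{unif}, a fixed finite linear combination of the functions \eqref{dict} then has $P_N$-mean at $\beta_N$ at least a constant times $|\beta_N-\beta_N^0|$. This contradicts \eqref{contra}. \hfill$\square$

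\medskip\noindent\emph{Part (ii).} Fix $N\ge N_0$. The function $g$ and its first two derivatives in $\beta$ are bounded on $B$, so
\[
c_1|\beta-\beta^0|\le|Eg(\beta;\bd)|\le C_1|\beta-\beta^0| .
\]
Take $\theta\le c_1/(4C_1)$. Suppose that the centre of round $i$ is within $r_i$ of $\beta^0$, and that all averages in the round are within $c_1r_i/8$ of their means. Then the next centre $\beta$ has $|Eg(\beta;\bd)|\le c_1r_i/4+2c_1r_i/8$, so it is within $r_i/2$ of $\beta^0$. By Hoeffding's inequality, the probability of any failure in epoch $e$ is at most $Ce\exp(-c'2^{e/3}/e)$. Hence $E|\tilde\beta_j-\beta^0|^2\le Cj^{-2/3}$ uniformly over $\cP_n$.

Let $J=E\nabla g(\beta^0;\bd)$ and $\Omega=E(gg^\top)(\beta^0;\bd)$. Taylor's formula and Chebyshev's inequality give, uniformly over $\cP_n$,
\[
b_K+J_K\beta^0=\sum_{j\le K}g(\beta^0;\bd_j)+O_P(K^{1/3}),\qquad J_K/K=J+o_P(1),\qquad\Omega_K/K=\Omega+o_P(1).
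\]
Lemma A.2 and the convexity of $B$ imply $|J(\beta-\beta^0)|\ge c_1|\beta-\beta^0|$ on $B$. The weight matrix in \eqref{est} has eigenvalues bounded above and away from zero. Comparing the criterion at $\hat\beta_K$ and $\beta^0$ gives
\[
|J_K(\hat\beta_K-\beta^0)|\le C|b_K+J_K\beta^0|=O_P(K^{1/2}),
\]
which proves the uniform rate. If $\beta^0$ is interior, $\hat\beta_K$ solves the normal equations with probability tending to one. The central limit theorem then gives asymptotic normality with
\[
\Sigma_{N,\varepsilon}=(J^\top WJ)^{-1}J^\top W\Omega WJ(J^\top WJ)^{-1},\qquad W=(\Omega+\varepsilon I)^{-1}.\tag*{$\square$}
\]

\subsection*{A.3. Proof of Theorem 3}

\noindent\emph{The efficient score.} Let $\cR$ be the space of square integrable statistics that, for almost every $(X,\delta)$, belong to $R(a)$ as functions of $Y_O$, where $a=X_O\beta^0$. For empty $O$ set $R(a)=\{0\}$. Write $\bar q=\int q(a+\gamma)\,d\Lambda$, and let $S$ be the score for $\beta$. It has mean zero given $(X,\delta)$, so it is orthogonal to the scores for the law of $(X,\delta)$.

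Perturb $\Lambda$ by a bounded centred function $h(\gamma)$ on an arbitrary measurable set of values of $(X,\delta)$. On that set the score is $\int q_{Y_O}(a+\gamma)h\,d\Lambda/\bar q_{Y_O}$. Since $\Lambda$ has a density and $q$ is analytic, the vectors $\int q(a+\gamma)h\,d\Lambda$ together with $\bar q$ span $V(a)$. A conditionally centred statistic is thus orthogonal to all nuisance scores exactly when it lies in $\cR$. The efficient score is therefore the projection of $S$ onto $\cR$, and
\begin{equation}\label{var}
v^\top\cI_nv=\sup_{m\in\cR}\{2E(m\,v^\top S)-Em^2\}.
\end{equation}
If $F$ is not quasi-abelian, then $\cR=\{0\}$ by Theorem 1, and $\cI_n=0$. Assume from now on that $F$ is quasi-abelian.

\medskip\noindent\emph{Attainment.} At $\beta^0$, the functions \eqref{dict} span a dense subspace of $\cR$. Indeed, suppose $m\in\cR$ is orthogonal to all of them. Monomials determine finite signed measures on bounded sets, so $\Pi_{|O|}(a)(\bar q_ym_y)_y=0$ almost surely. Since $a$ is almost surely generic, $\sum_y\bar q_ym_y^2=0$.

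Differentiating $E_\beta g(\beta;\bd)=0$ gives $J=-E(gS^\top)$. So the columns of $J$ lie in the range of $\Omega$, and $\Sigma_{N,\varepsilon}\to(J^\top\Omega^+J)^{-1}$ as $\varepsilon\to0$, where $\Omega^+$ is the pseudoinverse. The matrix $J^\top\Omega^+J$ is the covariance of the projection of $S$ onto the span of $g^{(N)}$. It increases to $\cI_n$. For $n\ge4n_0$ it is eventually positive definite, by Lemma A.2.

Summing the efficient scores of disjoint blocks of size $4n_0$ in \eqref{var} gives $\cI_n\ge\lfloor n/(4n_0)\rfloor\cI_{4n_0}$, since these scores are independent and centred given $\gamma$. Any limit of $\cI_n/n$ is thus positive definite.

\medskip\noindent\emph{Linearized relations.} Let $h=DF\in\cH$, and let $Q$ be a polynomial with $Q(F_{u_1},\dots,F_{u_k})\equiv0$. Applying $D$ and evaluating at $0$ gives, away from the poles of $h$,
\begin{equation}\label{lin}
\sum_t\partial_tQ(F(u_1),\dots,F(u_k))\,h(u_t)=0 .
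\end{equation}
The next lemma is a converse that uses only multilinear relations.

\medskip\noindent\textbf{Lemma A.3.} {\it Fix $\gamma$ and write $u_t=x_t^\top\beta^0+\gamma$. Let $\psi:\cX\to\R$ be measurable. Suppose that for every $k$ and almost every $(x_1,\dots,x_k)\in\cX^k$,
\begin{equation}\label{psi}
\sum_t\partial_tm(F(u_1),\dots,F(u_k))\,\psi(x_t)=0\qquad\text{for all }m\in R(u_1,\dots,u_k).
\end{equation}
Then $\psi(x)=h(x^\top\beta^0+\gamma)$ almost everywhere, for some $h\in\cH$.}

\medskip\noindent\emph{Proof.} We begin with two facts about typical tuples.

(a) For almost every $u\in\R^{n_0}$, some $m\in R(u)$ has $\partial_1m(F(u_1),\dots,F(u_{n_0}))\ne0$. To see this, take a generic $u$ with $R(u_2,\dots,u_{n_0})=\{0\}$. For nonzero $m\in R(u)$, the function $\partial_1m(F_{u_1},\dots,F_{u_{n_0}})$ is then nonzero. Adding a suitable scalar to $u$ shows that the analytic function $\Pi_{n_0}(u)\partial_1q(u)$ is not identically zero. This proves (a).

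(b) Let $h_1,\dots,h_\nu$ be a basis of $\cH$. For almost every $u\in\R^{\nu+1}$, the matrix $(h_l(u_i))_{i,l\le\nu}$ is invertible, and some real polynomial $Q$ satisfies
\[
Q(F_{u_1},\dots,F_{u_{\nu+1}})\equiv0,\qquad\partial_{\nu+1}Q(F(u_1),\dots,F(u_{\nu+1}))\ne0 .
\]
Invertibility follows from the linear independence of the $h_l$. By the Jacobian criterion it makes $F_{u_1},\dots,F_{u_\nu}$ algebraically independent. Then $F_{u_{\nu+1}}$ is algebraic over them, and its minimal polynomial gives a $Q$ whose last partial derivative is a nonzero element of $L$. Taking a real or imaginary part makes $Q$ real. This $Q$ works at $u+s$ for all but countably many $s$. The set of tuples admitting such a $Q$ is a countable union of closed sets, so Fubini's theorem proves (b).

Now draw $x_1,x_2,\dots$ independently and uniformly from $\cX$. Almost surely, \eqref{psi}, (a) and (b) hold for all tuples of distinct indices. For a rational function of indeterminates $z_1,z_2,\dots$ that is regular at the point $z^*=(F(u_t))_t$, let $\partial_\psi$ denote its derivative at $z^*$ in the direction $(\psi(x_t))_t$. A multilinear relation $m$ satisfies $m(z^*)=0$ and $\partial_\psi m=0$. Hence $\partial_\psi(m/H)=0$ for every polynomial $H$ with $H(z^*)\ne0$.

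We claim that $\partial_\psi Q=0$ for the polynomial in (b), although it need not be multilinear. Let $k$ be its degree. Choose a multilinear polynomial $\tilde Q$ in variables $z_{il}$, $i\le\nu+1$, $l\le k$, which reduces to $Q$ when $z_{il}=z_i$. Assign to the pairs $(i,l)$ disjoint blocks of $n_0-1$ indices larger than $\nu+1$. By (a), there are multilinear polynomials $P_{il},H_{il}$ in the variables of block $(i,l)$ such that $z_iH_{il}-P_{il}$ is a relation and $H_{il}(z^*)\ne0$. Thus $P_{il}/H_{il}$ and $z_i$ have the same value at $z^*$ and the same derivative $\partial_\psi$. Because the blocks are disjoint,
\[
\tilde Q\big((P_{il}/H_{il})_{i,l}\big)\prod_{i,l}H_{il}
\]
is a multilinear relation. So $\partial_\psi\tilde Q((P_{il}/H_{il})_{i,l})=0$, and the chain rule proves the claim.

Choose $h\in\cH$ with $h(u_i)=\psi(x_i)$ for $i\le\nu$. Subtracting \eqref{lin} from $\partial_\psi Q=0$ gives $\psi(x_{\nu+1})=h(u_{\nu+1})$. As $h$ depends only on $x_1,\dots,x_\nu$, Fubini's theorem completes the proof. \hfill$\square$

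\medskip\noindent\emph{Upper bound.} Fix $v$, and let $i(\gamma)$ be the minimum in \eqref{info} for $\mathcal S=\cH$. Put $\sigma^2=F(1-F)$. In \eqref{var} we may replace $v^\top S$ by
\[
S_\gamma=\sum_t\delta_t\,x_t^\top v\,F'(u_t)\frac{Y_t-F(u_t)}{\sigma^2(u_t)},
\]
whose conditional mean given the batch is $v^\top S$. For a multilinear $m$ we have
\[
E\Big[m(Y)\frac{Y_t-F(u_t)}{\sigma^2(u_t)}\,\Big|\,X,\delta,\gamma\Big]=\partial_tm(F(u_1),\dots,F(u_n)).
\]
By \eqref{lin}, replacing $x_t^\top vF'(u_t)$ in $S_\gamma$ by $x_t^\top vF'(u_t)-h(u_t)$ leaves $E(mS_\gamma\mid\gamma)$ unchanged for $m\in\cR$. With the minimizing $h$, the modified score has conditional second moment $n\,i(\gamma)$. Hence $2E(mS_\gamma\mid\gamma)-E(m^2\mid\gamma)\le n\,i(\gamma)$. The function $i$ is shown below to be lower semicontinuous, so we may integrate to get $v^\top\cI_nv\le n\,v^\top I_{\cH}v$.

\medskip\noindent\emph{Lower bound.} Given $\gamma$, the observations $(x_t,\delta_t,Y_t)$ are i.i.d. Consider kernels
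\[
\delta_1\cdots\delta_k\,m_X(Y_1,\dots,Y_k),
\]
where $k$ is arbitrary and $X\mapsto m_X\in R(X\beta^0)$ is bounded and measurable. Let $\mathcal U$ be the set of finite sums of the associated $U$-statistics, formed by averaging over ordered tuples of distinct indices. All of them lie in $\cR$.

Given $\gamma$, the sum of the $k$ first-order Hoeffding projections of such a kernel is $\delta\{Y-F(u)\}w_\gamma(x)$, where
\[
w_\gamma(x)=\sum_{t=1}^kE\Big[\partial_tm_X(F(u_1),\dots,F(u_k))\prod_{s\ne t}\delta_s\,\Big|\,x_t=x\Big].
\]
Extend $w_\gamma$ linearly to $\mathcal U$, and let $\mu$ be the law of $x$ weighted by $\pi$. For $T\in\mathcal U$ computed from $n$ observations, Hoeffding's decomposition gives, uniformly on $\Gamma$,
\begin{equation}\label{hoef}
\frac{2E(nTS_\gamma\mid\gamma)-E\{(nT)^2\mid\gamma\}}{n}\longrightarrow
i_T(\gamma):=\int\{2w_\gamma\,x^\top v\,F'(u)-w_\gamma^2\,\sigma^2(u)\}\,d\mu .
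\end{equation}
Each $i_T$ is continuous.

A function $\psi\in L^2(\mu)$ is orthogonal to every $w_\gamma$ exactly when it satisfies \eqref{psi}. By Lemma A.3 and \eqref{lin}, the closure of the set of the $w_\gamma$ is therefore the orthogonal complement of $\{h(u):h\in\cH\}\cap L^2(\mu)$. The right side of \eqref{hoef} is maximized over this closure at $w=\{x^\top vF'(u)-h(u)\}/\sigma^2(u)$, with $h$ the minimizer in \eqref{info}. Its maximum is $i(\gamma)$. Hence $i=\sup_{T\in\mathcal U}i_T$, and $i$ is lower semicontinuous.

A supremum of continuous functions on $\Gamma$ is the supremum of a countable subfamily. So for any $\eta>0$ there are $T_1,\dots,T_r\in\mathcal U$ with
\[
\int\max_{l\le r}i_{T_l}\,d\Lambda\ge\int i\,d\Lambda-\eta .
\]
Use the first $\lfloor\sqrt n\rfloor$ observations of the batch to form a consistent estimate $\hat\gamma\in\Gamma$, by inverting the strictly increasing function $\gamma\mapsto E(\delta Y\mid\gamma)$. Choose $l$ to maximize $i_{T_l}(\hat\gamma)$. Let $m$ be $(n-\lfloor\sqrt n\rfloor)T_l$, computed from the remaining observations. Then $m\in\cR$, because each $T_l$ is conditionally centred for every intercept and is independent of the first observations given $\gamma$. By \eqref{var}, \eqref{hoef} and dominated convergence,
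\[
\liminf_n\frac{v^\top\cI_nv}{n}\ge\int\max_{l\le r}i_{T_l}\,d\Lambda\ge v^\top I_{\cH}v-\eta .
\]
Since $\eta$ and $v$ are arbitrary, the theorem follows. \hfill$\square$

\subsection*{A.4. Proof of Corollary 4}

The matrix $I_{\rm or}$ is positive definite, so only quasi-abelian links need be considered. If $F$ is rational in $e^{\lambda u}$, then $\nu=1$. Hence $\cH=\operatorname{span}\{F'\}$ and $I_{\cH}=I_{\rm or}$.

Conversely, let $\nu=1$. Then $G$ is $\C$, $\C^*$ or an elliptic curve. In the first case $F$ is rational in $u$ and cannot have different finite limits at $\pm\infty$. In the other cases $F$ has complex periods. If $\omega$ is a period, so are $\bar\omega$ and the real number $\omega+\bar\omega$. Strict monotonicity thus forces every period to be purely imaginary. This excludes elliptic curves. For $G=\C^*$ it shows that $\exp(u\xi)=e^{\lambda u}$ with $\lambda$ real and nonzero, and we may take $\lambda>0$.

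Finally let $\nu\ge2$, and choose $h\in\cH$ not proportional to $F'$. Choose $\Gamma$ so that $h/F'$ is analytic with nonzero derivative on a neighbourhood of $\Gamma$. Let $x$ be uniform on the ball of radius $r$ about $0$, let $\pi\equiv1$, and take $v=\beta^0$. By Taylor's formula, $x^\top v=u-\gamma$ is within $O(r^2)$ of a linear combination of $1$ and $(h/F')(u)$, uniformly in $\gamma\in\Gamma$. Thus $v^\top I_{\cH}v=O(r^4)$ as $r\to0$, whereas $v^\top I_{\rm or}v$ has exact order $r^2$. \hfill$\square$

\subsection*{A.5. Proof of Theorem 5}

For $a,z\in\R^n$ let $M(a,z)=\int q(a+\gamma z)q(a+\gamma z)^\top dU(\gamma)$. Suppose that $\det M\equiv0$. Construction \eqref{Pi} then gives an analytic matrix $\Pi(a,z)\not\equiv0$ with $\Pi(a,z)q(a+\gamma z)=0$ for all $\gamma\in\R$. Fix $y$, let $z$ lie in the orthant with sign pattern $y$, and let $\gamma\to\infty$. We get $\Pi(a,z)e_y=0$ on an open set, and hence everywhere. As $y$ is arbitrary, $\Pi\equiv0$, a contradiction.

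So $\det M(X\beta^0,z)$ is a nonzero analytic function of $(X,z)$. The proof of Theorem 2(i) now applies with $q(a+\gamma z)$ in place of $q(a+\gamma)$. \hfill$\square$

\section*{References}
\begingroup\small\setlength{\parindent}{0pt}\setlength{\parskip}{3pt}

Andersen, E. B. (1970). Asymptotic properties of conditional maximum-likelihood estimators. \emph{J. R. Stat. Soc. B} 32, 283--301.

Bonhomme, S. (2012). Functional differencing. \emph{Econometrica} 80, 1337--1385.

Bonhomme, S., Jochmans, K. \& Weidner, M. (2024). A Neyman-orthogonalization approach to the incidental parameter problem. arXiv preprint.

Chamberlain, G. (2010). Binary response models for panel data: identification and information. \emph{Econometrica} 78, 159--168.

Dano, K., Honor\'e, B. E. \& Weidner, M. (2025). Binary choice logit models with general fixed effects for panel and network data. arXiv preprint.

Davezies, L., D'Haultf\oe uille, X. \& Mugnier, M. (2023). Fixed-effects binary choice models with three or more periods. \emph{Quantitative Economics} 14, 1105--1132.

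Gao, J., Peng, L., Guo, X. \& Lian, H. (2026). Renewable Lasso without batch-number constraints: a gradient-enhanced approach. arXiv:2606.11738.

Hahn, J. \& Newey, W. (2004). Jackknife and analytical bias reduction for nonlinear panel models. \emph{Econometrica} 72, 1295--1319.

Honor\'e, B. E. \& Kyriazidou, E. (2000). Panel data discrete choice models with lagged dependent variables. \emph{Econometrica} 68, 839--874.

Honor\'e, B. E. \& Weidner, M. (2020). Moment conditions for dynamic panel logit models with fixed effects. arXiv preprint.

Luo, L. \& Song, P. X.-K. (2020). Renewable estimation and incremental inference in generalized linear models with streaming data sets. \emph{J. R. Stat. Soc. B} 82, 69--97.

Neyman, J. \& Scott, E. L. (1948). Consistent estimates based on partially consistent observations. \emph{Econometrica} 16, 1--32.

Painlev\'e, P. (1903). Sur les fonctions qui admettent un th\'eor\`eme d'addition. \emph{Acta Math.} 27, 1--54.

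Schifano, E. D., Wu, J., Wang, C., Yan, J. \& Chen, M.-H. (2016). Online updating of statistical inference in the big data setting. \emph{Technometrics} 58, 393--403.

van der Vaart, A. W. (1998). \emph{Asymptotic Statistics}. Cambridge University Press.

Weil, A. (1955). On algebraic groups of transformations. \emph{Amer. J. Math.} 77, 355--391.

Zhang, X., Lin, L. \& Wang, Q. (2023). Updatable estimation in generalized linear models with missing response. arXiv:2310.04774.

\endgroup
\end{document}
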